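# WHEN CYCLIC, PARALLEL AND MIXED ALGORITHMS FOR AVERAGED OPERATORS CONVERGE STRONGLY ON THE SAME PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare iterative algorithms for consistent common fixed-point problems in Hilbert spaces. The algorithms use intermittent weights, obey a step-size bound, may carry a dual variable, and are interlaced with an arbitrary sequence of uniformly averaged operators. Strong convergence is understood from every starting time and point. We prove that two such algorithms converge strongly on exactly the same problems if and only if the partial sums of the difference of their weights split into a sequence of bounded mean oscillation and a sequence with square-summable increments. The dual variable plays no part in this criterion. As an application, the cyclic, parallel and mixed algorithms for the multiple-set split common fixed-point problem, with equal weights and the same constant parameters, either all converge strongly on a given problem or all fail to do so. No regularity, symmetry or compactness is assumed. The necessity proof uses infinitely many interlaced projections. Without interlaced operators, we prove necessity for monotone weights compared with constant weights of the same sum.

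**Keywords.** Multiple-set split common fixed-point problem; Averaged operators; Strong convergence; Asymptotic equivalence; Bounded mean oscillation.

**2020 Mathematics Subject Classification.** 47H09, 47J26, 42B35, 90C25.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given operators $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the multiple-set split common fixed-point problem (MSCFP) asks for a point

$$x^*\in\bigcap_{i=1}^p \operatorname{Fix}U_i\quad\text{with}\quad Ax^*\in\bigcap_{j=1}^r \operatorname{Fix}T_j. \tag{1.1}$$

For metric projections it is the multiple-set split feasibility problem of Censor et al. [1]. Wang and Xu [2] solved (1.1) by a cyclic algorithm, and Tang and Liu [3] by parallel and mixed ones. Zhao, Hou and Zong [4] added a dual variable. Their three algorithms have the form

$$\begin{cases} y_k=x_k-\gamma_k\sum_{j}\beta_k^jA^*(I-T_j)Ax_k,\\ v_{k+1}=\big(I-\sum_i\alpha_k^iU_i\big)\big(y_k+(1-\lambda)v_k\big),\\ x_{k+1}=y_k-\lambda v_{k+1},\end{cases}\tag{1.2}$$

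where each of the probability vectors $\alpha_k,\beta_k$ either runs cyclically through the unit vectors or has entries bounded away from zero. They proved weak convergence for firmly nonexpansive $U_i$ and averaged $T_j$.

Strong convergence depends on the problem. It can fail for one averaged operator [5], for alternating projections [6] and for averaged projections [7]. It holds under regularity conditions [8], for one odd averaged operator [9], and for linear projections in periodic or quasi-periodic order [10, 11], though not in arbitrary order [12]. For a general problem, these results do not say whether the choice between a cyclic, a parallel and a mixed algorithm, or the use of a dual variable, can decide strong convergence.

The closest comparison results known to us concern the asymptotic equivalence of an evolution equation and its discretizations. They are due to Passty [13], Güler [14], Álvarez and Peypouquet [15], and Contreras and Peypouquet [16], and can be expressed through the almost-orbits of Miyadera and Kobayasi [17]. They rely on square-summable step sizes or on a single subdifferential. Algorithm (1.2) has neither feature.

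Our main result, Corollary 4.2, determines which changes of the weights are harmless. We allow the first line of (1.2) to be $y_k=S_kx_k$, where $(S_k)$ is any uniformly averaged sequence that fixes a solution. Consider two intermittent weight sequences within the step-size bound (A3) below. The two algorithms converge strongly on the same problems if and only if each coordinate $b$ of the accumulated difference of the weights has the following property:

> There is $h>0$ such that $\sum_n 1/|I_n|<\infty$ for every family of disjoint time intervals $I_n$ on which the mean oscillation of $b$ exceeds $h$.

In that case, the tail of every orbit of either algorithm is approximated, uniformly for all later times, by an orbit of the other. Sufficiency applies in particular to the finite problem (1.1). Necessity uses infinitely many different $S_k$. For $S_k=I$ we obtain a converse for monotone weights only.

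Section 2 contains definitions and three lemmas on real sequences. Sections 3 and 4 prove sufficiency and necessity. Section 5 treats finitely many operators.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, and $C$ is a constant that may change from line to line. The standard facts on nonexpansive and monotone operators that we use can be found in [18].

**Definition 2.1.** For $t\in(0,1)$, an operator $S$ is *$t$-averaged* if $S=(1-t)I+tN$ with $N$ nonexpansive. Equivalently, with $\nu=(1-t)/t$,

$$\|Sx-Sy\|^2\le\|x-y\|^2-\nu\|(x-Sx)-(y-Sy)\|^2 .\tag{2.1}$$

An operator $N$ is nonexpansive if and only if $F=I-N$ satisfies

$$\langle Fx-Fy,x-y\rangle\ge\tfrac12\|Fx-Fy\|^2. \tag{2.2}$$

An *interval* is a finite nonempty set $I$ of consecutive indices. Its *triple* is $3I=\{k\in\mathbb Z:\operatorname{dist}(k,I)\le|I|\}$. For a real sequence $d$, let $d_I$ be its mean on $I$, and put

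$$\operatorname{osc}_I d=\frac1{|I|}\sum_{k\in I}|d_k-d_I|,\qquad \|d\|_*=\sup_I\operatorname{osc}_Id .$$

The sequence has *bounded mean oscillation* (BMO) if $\|d\|_*<\infty$. Repeated halving of $I$ gives

$$|d_k-d_I|\le 2\|d\|_*\lceil\log_2|I|\rceil\qquad(k\in I).\tag{2.3}$$

**Definition 2.2.** (i) A sequence $(a_k)_{k\ge0}$ is *intermittent* if it is nonnegative and there are $M_0$ and $\delta>0$ such that every interval of length $M_0$ contains an index $k$ with $a_k\ge\delta$.

(ii) A real sequence $(\sigma_k)_{k\ge0}$ is *negligible* if

$$\sigma_k=c_k+d_{k+1}-d_k\quad\text{with }c\in\ell^2\text{ and }\|d\|_*<\infty .\tag{2.4}$$

Negligible sequences form a vector space. It contains $\ell^2$ and all sequences with bounded partial sums. By (2.3), the partial sums of a negligible sequence are $o(\sqrt k)$.

**Lemma 2.3.** *Let $|\sigma_k|\le1$ and $b_k=\sum_{l<k}\sigma_l$. Call an interval $I$ $h$-bad if $\operatorname{osc}_Ib>h$. The following are equivalent.*

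*(a) $\sigma$ is negligible.*

*(b) For some $h$, every disjoint family of $h$-bad intervals satisfies $\sum1/|I|<\infty$.*

*(c) For some $h$, every family of $h$-bad intervals with disjoint triples satisfies $\sum 1/|I|<\infty$.*

*Proof.* Under (2.4), we have $\operatorname{osc}_Ib\le\|d\|_*+(|I|\sum_{I}c_k^2)^{1/2}$. For $h=\|d\|_*+1$, every bad interval therefore satisfies $1/|I|\le\sum_Ic_k^2$. Thus (a) implies (b), and (b) clearly implies (c).

Assume (c). We may enlarge $h$ to at least $300$. We may also assume that bad intervals exist, since otherwise $\|b\|_*\le h$. Every bad interval has $|I|>h$. Let $R(k)$ be the least integer $R$ such that $[k-R,k+R]$ contains a bad interval. This function is $1$-Lipschitz and at least $150$.

Go through the lengths $1,2,\dots$ and select at each length a maximal collection of bad intervals, keeping all selected triples disjoint. For every bad $I$ there is then a selected $I'$ with $|I'|\le|I|$ and $3I\cap3I'\ne\emptyset$. Hence every $k$ has a selected $I'$ with $|I'|+\operatorname{dist}(k,I')\le10R(k)$, and

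$$\sum_kR(k)^{-2}\le100\sum_{I'}\sum_k\big(|I'|+\operatorname{dist}(k,I')\big)^{-2}\le300\sum_{I'}\frac1{|I'|}<\infty .$$

Put $k_0=0$, $k_{n+1}=k_n+\lfloor R(k_n)/10\rfloor$ and $J_n=[k_n,k_{n+1})$. Adjacent lengths differ by a factor of at most $2$, and $R\le13|J_n|$ on $J_n$. Thus $\sum1/|J_n|<\infty$. The set $J_n\cup J_{n+1}$ contains no bad interval, so $|b_{J_{n+1}}-b_{J_n}|\le6h$.

Let $\tilde b$ be the piecewise linear sequence with $\tilde b_{k_n}=b_{J_n}$. Its increments $c_k$ satisfy $\sum c_k^2\le36h^2\sum1/|J_n|<\infty$. For $d=b-\tilde b$, the mean of $|d|$ on each $J_n$ is at most $7h$. If an interval $I$ lies in some $J_n\cup J_{n+1}$, then $\operatorname{osc}_Id\le13h$. Otherwise the $J_n$ that meet $I$ have total length at most $5|I|$, and $\operatorname{osc}_Id\le70h$. This proves (a). $\square$

The next lemma is a discrete form of the duality between $H^1$ and BMO [19], combined with the pointwise description of Hardy–Sobolev functions [20, 21]. We prove it by Lipschitz truncation. Its use in Section 3 is in the spirit of the div-curl estimates of [22].

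**Lemma 2.4.** *Let $w_1,\dots,w_n\in\mathbb R$ and $g_1,\dots,g_n\ge0$ satisfy $|w_k-w_l|\le|k-l|(g_k+g_l)$. For all $d_1,\dots,d_{n+1}$,*

$$\Big|\sum_{k=1}^n(d_{k+1}-d_k)w_k\Big|\le C\|d\|_*(\|g\|_1+\|w\|_2),$$

*where $C$ is absolute.*

*Proof.* Put $w=g=0$ at $0$ and $n+1$, and add $|w_k|/\min(k,n+1-k)$ to $g_k$ for $1\le k\le n$. The hypothesis now holds on $\{0,\dots,n+1\}$, and $\|g\|_1$ has grown by at most $2\|w\|_2$.

For $j\in\mathbb Z$, let $w^j$ be the piecewise linear interpolant of $w$ on $E_j=\{k:g_k\le2^j\}$. It is $2^{j+1}$-Lipschitz, tends to $0$ as $j\to-\infty$, and equals $w$ for large $j$. The difference $\psi=w^{j+1}-w^j$ vanishes on $E_j$ and is $6\cdot2^j$-Lipschitz. If $l<l'$ are consecutive points of $E_j$ with $l'-l\ge2$, and $I=(l,l']$, then

$$\Big|\sum_{l<k<l'}(d_{k+1}-d_k)\psi_k\Big|=\Big|\sum_{k\in I}(d_k-d_I)(\psi_k-\psi_{k-1})\Big|\le12\cdot2^j(l'-l-1)\|d\|_* .$$

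Summing over these gaps and over $j$ gives the bound $12\|d\|_*\sum_j2^j\#\{k:g_k>2^j\}\le24\|d\|_*\|g\|_1$. $\square$

Nonlinear operators supply only one-sided inequalities, so we need the following version.

**Lemma 2.5.** *Let $a,a'$ be sequences in $[0,1]$ with $a$ intermittent and $a-a'$ negligible. There are $M$ and $C$ with the following property. If $\Omega$ is an interval with $|\Omega|\ge M$, and sequences $W^+,W^-$ and $g\ge0$ on $\Omega$ satisfy*

$$W_l^--W_k^+\le(1+|k-l|)(g_k+g_l)\qquad(k,l\in\Omega),\tag{2.5}$$

*then*

$$\sum_{k\in\Omega}(a'_kW_k^--a_kW_k^+)\le C(\|g\|_1+\|W^-\|_2).$$

*Proof.* Write $a-a'$ as in (2.4), and let $M$ be a multiple of $M_0$, to be fixed below. Split $\Omega$ into blocks $B_n=[k_n,k_{n+1})$ with lengths in $[M,2M]$. Let $A_n,A_n',G_n$ be the sums of $a,a',g$ over $B_n$. Then $\delta M/M_0\le A_n\le2M$. Put

$$w_n=\max_{B_n}W^-,\qquad \mu_n=\min_{B_n}W^+-w_n+4MG_n .$$

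By (2.5), $\mu_n\ge0$, and for $n\ne n'$,

$$w_{n'}-w_n\le\mu_n+4M|n-n'|(G_n+G_{n'}).$$

Thus $w$ satisfies the hypothesis of Lemma 2.4 with the majorant $\mu+4MG$. Moreover, $\|w\|_2\le\|W^-\|_2$ and

$$\sum_\Omega(a'_kW_k^--a_kW_k^+)\le\sum_n(A'_n-A_n)w_n-\frac{\delta M}{M_0}\|\mu\|_1+8M^2\|g\|_1.\tag{2.6}$$

Append one block of length $M$ after $\Omega$. Since all block lengths lie in $[M,2M]$, the sequence of block means $(d_{B_n})$ has $\|\cdot\|_*$-norm at most $4\|d\|_*$. By (2.3), the sampled sequence $(d_{k_n})$ has $\|\cdot\|_*$-norm $O(\|d\|_*\log 2M)$. Since $A_n-A'_n=\sum_{B_n}c_k+d_{k_{n+1}}-d_{k_n}$, Lemma 2.4 gives

$$\Big|\sum_n(A_n-A_n')w_n\Big|\le\sqrt{2M}\|c\|_2\|w\|_2+C_0\|d\|_*\log(2M)\big(\|\mu\|_1+4M\|g\|_1+\|w\|_2\big),$$

with $C_0$ absolute. Choose $M$ so that $C_0\|d\|_*\log(2M)\le\delta M/M_0$. The term containing $\|\mu\|_1$ is then absorbed in (2.6). $\square$

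## 3. THE COMPARISON OF TWO ITERATIVE ALGORITHMS

We work under three assumptions.

**(A1)** $N_1,\dots,N_m:H\to H$ are nonexpansive, and $F_i=I-N_i$. The operators $S_k:H\to H$, $k\ge0$, satisfy (2.1) with one $\nu>0$. All $N_i$ and $S_k$ have a common fixed point $x^*$.

**(A2)** $a_k=(a_k^1,\dots,a_k^m)$, and each coordinate sequence is intermittent.

**(A3)** $\vartheta\in\mathbb R$ and $\rho:=(1+2|\vartheta|)\sup_k\sum_ia_k^i<1$.

Data satisfying (A1) will be called a *problem*. A pair $(a,\vartheta)$ satisfying (A2) and (A3) will be called a *method*.

**Algorithm 3.1.** Choose a starting time $K\ge0$ and $x_K,u_{K-1}\in H$. For $k\ge K$, let

$$\begin{cases}y_k=S_kx_k,\qquad z_k=y_k+\vartheta u_{k-1},\\ u_k=\sum_ia_k^iF_iz_k,\\ x_{k+1}=y_k-u_k.\end{cases}\tag{3.1}$$

We call $(x_k)$ an *orbit*. A method *converges strongly on a problem* if all its orbits, from all starting times, converge in norm. For periodic data it suffices to consider $K=0$. The case $\vartheta=0$ has no dual variable.

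For an orbit, put

$$e_k=\sum_ia_k^i\|F_iz_k\|^2,\qquad P_k=\|x_k-y_k\|+\|u_{k-1}\|+\|u_k\|+\max_i\|F_iz_k\|.$$

**Lemma 3.2.** *Every orbit is bounded, and $\sum P_k^2<\infty$. If $M_0$ is an intermittency length for all coordinates of $a$, then for $n\ge K+M_0$,*

$$\sum_{k=K}^{n-1}P_k^2\le C\Big(\|u_{K-1}\|^2+\sum_{k=K}^{n-1}\big(e_k+\|x_k-y_k\|^2\big)\Big),\tag{3.2}$$

*where $C$ depends only on the method.*

*Proof.* The Cauchy–Schwarz inequality gives $\|u_k\|^2\le(\sum_ia^i_k)e_k$. Therefore

$$\sum_{k=K}^{n-1}\big(2\vartheta\langle u_k,u_{k-1}\rangle+\|u_k\|^2\big)\le\rho\sum_{k=K}^{n-1}e_k+|\vartheta|\|u_{K-1}\|^2 .\tag{3.3}$$

By (2.2), $2\langle u_k,z_k-x^*\rangle\ge e_k$. Expanding $\|y_k-u_k-x^*\|^2$ and using (2.1) and (3.3), we get

$$\|x_n-x^*\|^2+\sum_{k=K}^{n-1}\big((1-\rho)e_k+\nu\|x_k-y_k\|^2\big)\le\|x_K-x^*\|^2+|\vartheta|\|u_{K-1}\|^2 .$$

It remains to prove (3.2). For $k\in[K,n)$ and each $i$, there is $l\in[K,n)$ with $|k-l|<M_0$ and $a_l^i\ge\delta$. Hence $\|F_iz_k\|\le(e_l/\delta)^{1/2}+2\|z_k-z_l\|$. Now use

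$$z_{j+1}-z_j=(y_{j+1}-x_{j+1})+(\vartheta-1)u_j-\vartheta u_{j-1},\tag{3.4}$$

square, and sum over $k$. $\square$

**Theorem 3.3.** *Let $(a,\vartheta)$ and $(a',\vartheta')$ be methods such that every coordinate of $a-a'$ is negligible. On any problem, let $(x_k')$ be an orbit of $(a',\vartheta')$, with associated quantities $P_k'$. Let $(x_k)$ be the orbit of $(a,\vartheta)$ started at a time $K$ from $x_K=x_K'$ and $u_{K-1}=0$. Then*

$$\sup_{k\ge K}\|x_k-x_k'\|^2\le C\sum_{k\ge K}(P_k')^2,\tag{3.5}$$

*where $C$ depends only on the two methods and on $\nu$. The right-hand side tends to $0$ as $K\to\infty$. Consequently, the two methods converge strongly on the same problems.*

*Proof.* Put $D=\sup_{k\ge K}\|x_k-x'_k\|$ and $\varepsilon^2=\sum_{k\ge K}(P_k')^2$. Both are finite by Lemma 3.2. Take $M\ge M_0$ large enough for Lemma 2.5 in every coordinate. Fix $n\ge K+M$. Sums and sequence norms below are taken over $\Omega=[K,n)$.

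We first expand the distance between the orbits. Since $y_k=z_k-\vartheta u_{k-1}$ and $y'_k=z'_k-\vartheta'u'_{k-1}$,

$$\begin{aligned}\|x_{k+1}-x'_{k+1}\|^2\le{}&\|y_k-y_k'\|^2-2\langle u_k-u_k',z_k-z_k'\rangle\\&+2\vartheta\langle u_k,u_{k-1}\rangle+\|u_k\|^2+CP_k'(P_k+P_k').\end{aligned}$$

By (2.1),

$$\|y_k-y_k'\|^2\le\|x_k-x_k'\|^2-\nu\|x_k-y_k\|^2+2\nu P_kP'_k .$$

Define

$$W_k^{i,+}=\langle F_iz_k,z_k-z_k'\rangle-\tfrac12\|F_iz_k\|^2,\qquad W_k^{i,-}=\langle F_iz'_k,z_k-z_k'\rangle .$$

Then

$$-2\langle u_k-u_k',z_k-z'_k\rangle=-e_k+2\sum_i\big(a_k'^{\,i}W_k^{i,-}-a_k^iW_k^{i,+}\big).$$

We sum over $\Omega$ and use (3.3) and (3.2), with $u_{K-1}=0$. For some $c>0$ this yields

$$\|x_n-x_n'\|^2+c\|P\|_2^2\le C\varepsilon(\|P\|_2+\varepsilon)+2\sum_i\sum_k\big(a_k'^{\,i}W_k^{i,-}-a_k^iW_k^{i,+}\big).\tag{3.6}$$

Next, we compare the orbits at different times. Apply (2.2) to $z_k$ and $z_l'$:

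$$\langle F_iz_k-F_iz_l',z_k-z_l'\rangle\ge\tfrac12\|F_iz_k\|^2-P_kP_l' .$$

After rearrangement,

$$W_l^{i,-}-W_k^{i,+}\le P_kP_l'+P_k\|z_k'-z_l'\|+P_l'\|z_k-z_l\|.$$

Let $(\mathcal MP)_k$ be the largest mean of $P$ over subintervals of $\Omega$ that contain $k$. By (3.4),

$$\|z_k-z_l\|\le C(1+|k-l|)(\mathcal MP)_l,\qquad\|z'_k-z'_l\|\le C(1+|k-l|)(\mathcal MP')_k .$$

Also $P'_l\le(1+|k-l|)(\mathcal MP')_k$. Hence (2.5) holds with

$$g_k=C\big(P_k(\mathcal MP')_k+P_k'(\mathcal MP)_k\big).$$

The Hardy–Littlewood inequality $\|\mathcal MP\|_2\le C\|P\|_2$, whose constant is absolute, gives $\|g\|_1\le C\varepsilon\|P\|_2$. Since $\|z_k-z_k'\|\le D+C(P_k+P_k')$, we also have $\|W^{i,-}\|_2\le C\varepsilon(D+\|P\|_2+\varepsilon)$. Lemma 2.5 and (3.6) now imply

$$\|x_n-x_n'\|^2+c\|P\|_2^2\le C\varepsilon(\|P\|_2+\varepsilon+D).$$

By Young's inequality,

$$\|x_n-x_n'\|^2+\|P\|_2^2\le C(\varepsilon^2+\varepsilon D).\tag{3.7}$$

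For $K\le k<K+M$ we have $\|x_k-x_k'\|\le\sum_{j=K}^{K+M-1}(P_j+P_j')$, which is controlled by (3.7) with $n=K+M$. Thus $D^2\le C(\varepsilon^2+\varepsilon D)$, and (3.5) follows.

Finally, suppose that $(a,\vartheta)$ converges strongly. For every $\eta>0$, (3.5) places a tail of $(x_k')$ within $\eta$ of a convergent sequence. Hence $(x'_k)$ is Cauchy. Exchanging the two methods completes the proof. $\square$

## 4. THE NECESSITY OF THE CONDITION

The following construction moves an orbit by projections onto slowly turning subspaces, a device familiar from [6, 12]. Each bad interval $I$ costs an error of order $1/|I|$, but separates the two methods by an angle of order $\operatorname{osc}_Ib/|I|$.

**Theorem 4.1.** *Let $(a,\vartheta)$ and $(a',\vartheta')$ be methods, and suppose that the $i$-th coordinate of $a-a'$ is not negligible. There is a problem on $\ell^2$ on which $(a',\vartheta')$ converges strongly and $(a,\vartheta)$ does not. In this problem $N_i$ is a linear isometry, the other $N_l$ are the identity, and the $S_k$ are orthogonal projections of rank at most two.*

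*Proof.* By Theorem 3.3 we may assume $\vartheta=\vartheta'=0$. We write $a_k,a_k'$ for the $i$-th coordinates, and put $\sigma=a-a'$ and $b_k=\sum_{l<k}\sigma_l$.

We first attach two functions to an interval $I$. Let $\epsilon_k=\operatorname{sign}(b_k-b_I)$. Let $\psi$ vanish outside $I$ and satisfy

$$\psi_k-\psi_{k-1}=-\frac{\epsilon_k-\epsilon_I}{4|I|}\qquad(k\in I),$$

and put $\chi_k=\frac12\max\{0,1-\operatorname{dist}(k,I)/|I|\}$. Both functions are bounded by $1/2$, are $1/(2|I|)$-Lipschitz, and vanish at the endpoints of $3I$. Summation by parts gives

$$\sum_k\sigma_k\psi_k\chi_k=\tfrac18\operatorname{osc}_Ib .\tag{4.1}$$

Next, we divide time into consecutive stages $j=1,2,\dots$. Condition (c) of Lemma 2.3 fails for $h=2^{j+4}$, and every $h$-bad interval has length greater than $h$. We can therefore choose a finite family $\mathcal I_j$ of such intervals whose triples are disjoint and lie after stage $j-1$, with

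$$2^{-j}\le\sum_{I\in\mathcal I_j}\frac1{|I|}\le2^{1-j}.\tag{4.2}$$

Then $\sum_{\mathcal I_j}\operatorname{osc}_Ib/(8|I|)\ge2$. Choose $c_j\in(0,1)$ so that the angles $\phi_I=c_j/|I|$ satisfy $\sum_{\mathcal I_j}\phi_I\operatorname{osc}_Ib/8=\pi/2$. Put

$$\Theta_j=\sum_{I\in\mathcal I_j}\phi_I\sum_ka_k\psi_k\chi_k,$$

where $\psi,\chi$ are the functions attached to $I$. Define $\Theta_j'$ in the same way with $a'$. By (4.1), $\Theta_j-\Theta_j'=\pi/2$.

Take an orthonormal basis consisting of vectors $\mathbf e_j,\mathbf f_j$ and $\mathbf g_I,\mathbf h_I$, for $j\ge1$ and $I\in\mathcal I_j$. Let $N_i$ fix all $\mathbf e_j,\mathbf f_j$ and rotate each oriented plane $(\mathbf g_I,\mathbf h_I)$ by $\phi_I$.

The first part of stage $j$ lasts until the end of its last triple. In this part $S_k=D_kD_k^*$, where the isometry $D_k:\mathbb R^2\to\ell^2$ has the columns

$$\sqrt{1-\psi_k^2}\,\mathbf e_j+\psi_k\mathbf g_I,\qquad\sqrt{1-\chi_k^2}\,\mathbf f_j+\chi_k\mathbf h_I\qquad(k\in3I),$$

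and the columns $\mathbf e_j,\mathbf f_j$ outside the triples.

The second part has $2^j+1$ steps. Here the $S_k$ project onto the lines through equally spaced points of the quarter circle from $\cos\Theta_j\,\mathbf e_j+\sin\Theta_j\,\mathbf f_j$ to $\mathbf e_{j+1}$, endpoints included. All operators fix $0$, so (A1) holds.

We now follow an orbit. In the first part, the coordinates $D_k^*x_k$ are multiplied at each step by the contraction $D_{k+1}^*(I-a_kF_i)D_k$. This matrix is the identity outside the triples. Let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. For $k\in3I$ and $\ell=|I|$,

$$D_{k+1}^*D_k=\mathrm{Id}+O(\ell^{-2}),\qquad -D_{k+1}^*F_iD_k=\phi_I\psi_k\chi_kJ+O(\ell^{-2}).$$

Indeed, the first matrix is diagonal, and each column of $D_k$ is a unit vector that moves by $O(1/\ell)$ per step. For the second formula, replace $D_{k+1}$ by $D_k$ and use $\|F_iD_k\|\le1/\ell$. The step matrix is thus $\exp(a_k\phi_I\psi_k\chi_kJ)+O(\ell^{-2})$, with an absolute constant.

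Errors add in products of contractions. By (4.2), the first part therefore acts on the plane $(\mathbf e_j,\mathbf f_j)$ as the rotation by $\Theta_j$, up to $O(2^{-j})$. For $a'$ the angle is $\Theta_j'$. After its initial projection, the second part multiplies the norm by $\cos^{2^j}(\pi/2^{j+1})=1-O(2^{-j})$.

It follows that stage $j$ maps $\mathbf e_j$ to $(1-O(2^{-j}))\mathbf e_{j+1}$ under $a$, and to $O(2^{-j})\mathbf e_{j+1}$ under $a'$. Every orbit is a multiple of $\mathbf e_{j+1}$ at the end of stage $j$, and its norm is nonincreasing. Hence all orbits of $a'$ tend to $0$ in norm. The orbit of $a$ started from $\mathbf e_j$ at a sufficiently late stage passes through multiples of $\mathbf e_{j+1},\mathbf e_{j+2},\dots$ of norm at least $1/2$. It does not converge strongly. $\square$

Theorems 3.3 and 4.1 give our main result.

**Corollary 4.2.** *For two methods $(a,\vartheta)$ and $(a',\vartheta')$ satisfying (A2) and (A3), the following are equivalent.*

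*(i) Every coordinate of $a-a'$ is negligible.*

*(ii) Every coordinate of $a-a'$ satisfies the interval condition (b) of Lemma 2.3.*

*(iii) On every problem satisfying (A1), and for every $\eta>0$, each orbit of either method has a tail that stays within $\eta$ of an orbit of the other.*

*(iv) The two methods converge strongly on the same problems satisfying (A1).*

*(v) The two methods converge strongly on the same linear problems satisfying (A1).*

**Remark 4.3.** BMO cannot be replaced by boundedness in (2.4). The sequence

$$d_k=\sum_{j\ge2}\log^+\frac{2^j}{1+|k-4^j|}$$

consists of widely separated truncated logarithms and has bounded mean oscillation. However, $\limsup_k|d_{k+n}-d_k|\ge\log(1+n)$. For the sum of a bounded sequence and one with square-summable increments, this upper limit is bounded independently of $n$.

## 5. THE CYCLIC, PARALLEL AND MIXED ALGORITHMS FOR FINITELY MANY OPERATORS

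We return to (1.2) under the following assumption.

**(A4)** Problem (1.1) has a solution, $A\ne0$, the $U_i$ are $s$-averaged, and the $T_j$ are $t$-averaged. With $L=t\|A\|^2$, we have $0<\lambda\le1$, $s(2-\lambda)<1$ and $\sup_k\gamma_k<1/L$. The vectors $\alpha_k,\beta_k$ are probability vectors, and all sequences $(\alpha_k^i)$ and $(\gamma_k\beta_k^j)$ are intermittent.

This covers the parameter ranges of [4], where $s\le1/2$. Strong convergence again refers to all starting times and points.

**Theorem 5.1.** *Assume (A4).*

*(i) Algorithm (1.2) converges strongly if and only if it does so with the term $(1-\lambda)v_k$ deleted.*

*(ii) Suppose that all sequences $\alpha_k^i-\bar\alpha_i$ and $\gamma_k\beta_k^j-\bar\gamma_j$ are negligible, for some constants $\bar\alpha_i,\bar\gamma_j$. Put*

$$B=\lambda\sum_i\bar\alpha_i(I-U_i)+\sum_j\bar\gamma_jA^*(I-T_j)A,$$

*and let $0<\eta\le1/2$. Then (1.2) converges strongly if and only if the iterates of $I-\eta B$ converge strongly from every point.*

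*Proof.* The operators $F_i=(I-U_i)/s$ and $F_{p+j}=A^*(I-T_j)A/L$ satisfy (2.2) and vanish at every solution. The operators $S_k=I-\sum_jL\gamma_k\beta_k^jF_{p+j}$ are uniformly averaged. With $u_k=\lambda v_{k+1}$, algorithm (1.2) is (3.1) for $a_k=\lambda s\alpha_k$ and $\vartheta=(1-\lambda)/\lambda$. Here $\rho=s(2-\lambda)<1$. Theorem 3.3 allows us to replace $\vartheta$ by $0$, which proves (i).

For (ii), regard each iteration of the resulting algorithm as two steps of (3.1), with $m=p+r$, $S_k=I$, $\vartheta=0$ and

$$a_{2k}=(0,L\gamma_k\beta_k),\qquad a_{2k+1}=(\lambda s\alpha_k,0).$$

The increments tend to zero by Lemma 3.2, so the intermediate points do not affect strong convergence.

Put $\bar a=(\lambda s\bar\alpha,L\bar\gamma)$. The constants $\bar\alpha_i,\bar\gamma_j$ are Cesàro limits of the corresponding weights. Hence $\bar a$ has positive entries with sum less than $2$. Inserting a zero between consecutive terms preserves negligibility, because repeating each term of a BMO sequence twice gives a BMO sequence. Thus $a-\bar a/2$ is negligible, and Theorem 3.3 proves (ii) for $\eta=1/2$.

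For smaller $\eta$, compare the constant weights $\eta\bar a$ with

$$a'_k=\big(\lfloor2\eta(k+1)\rfloor-\lfloor2\eta k\rfloor\big)\,\bar a/2 .$$

The difference has bounded partial sums, and the orbits of $a'$ are those of $I-B/2$ with some terms repeated. Another application of Theorem 3.3 finishes the proof. $\square$

Cyclic weights, and weights that run through a new permutation in each sweep, differ from equal weights by a sequence with bounded partial sums. This gives two corollaries. For the second, take $A=T_1=I$.

**Corollary 5.2.** *Assume (A4) with $\gamma_k=\gamma$. In (1.2), let each of the two families be treated either cyclically or in parallel with equal weights. On a given problem (1.1), the four resulting algorithms all converge strongly or all fail to do so. The alternative depends on $\gamma$ and $\lambda$ only through $\gamma/\lambda$.*

**Corollary 5.3.** *Let $C_1,\dots,C_p\subset H$ be closed convex sets with a common point. If one of the following algorithms converges strongly from every starting time and point, then all of them do:*

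*(i) cyclic projections, in any fixed order;*

*(ii) successive projections, with any prescribed permutation in each sweep;*

*(iii) averaged projections with equal weights;*

*(iv) the cyclic iteration $v_{k+1}=(I-P_{C_{i(k)}})(x_k+(1-\lambda)v_k)$, $x_{k+1}=x_k-\lambda v_{k+1}$, for any $\lambda\in(0,1]$.*

**Remark 5.4.** On Hundal's two sets [6], every algorithm in Corollary 5.3 has an orbit that does not converge strongly. In the positive direction, the iterates of an odd averaged operator converge strongly [9]. Hence (1.2) converges strongly under the hypotheses of Theorem 5.1(ii) whenever all $U_i$ and $T_j$ are odd.

When $S_k=I$, negligibility is not always necessary, since Theorem 5.1 permits a rescaling of time. It remains necessary for monotone weights of fixed sum. In the proof below, a curve traversed with decreasing speed takes over the role of the $S_k$. Related curves appear in [5, 6, 23].

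**Theorem 5.5.** *Let $(a,0)$ and $(\bar a,0)$ be methods. Assume that $\bar a$ is constant, each coordinate of $a$ is monotone in $k$, and $\sum_ia_k^i=\sum_i\bar a^i=\tau$ for all $k$. The two methods converge strongly on the same problems with $S_k=I$ if and only if $\sum_k\|a_k-\bar a\|^2<\infty$.*

*Proof.* Sufficiency follows from Theorem 3.3. Suppose that $\sigma_k=a_k^1-\bar a^1$ is not square-summable. We consider only times $k\ge8^{n_0}$, with $n_0$ so large that $\sigma_k$ has a constant nonzero sign and $|\sigma_k|$ is monotone.

We first define a linear coupling. Let $\Omega_n=[8^n,8^{n+1})$ for $n\ge n_0$, and let $\mu_n$ be the mean of $\sigma$ on $\Omega_n$. Monotonicity and boundedness give

$$\sum_n|\Omega_n|\mu_n^2=\infty,\qquad \max_{\Omega_{n-1}\cup\Omega_n}|\sigma|\le C|\mu_{n-2}|\quad(n\ge n_0+2).\tag{5.1}$$

Put $\kappa=9/\tau$. Split the indices $n$ into consecutive finite groups $j=1,2,\dots$ so that the sums $Z_j$ of $|\Omega_n|\mu_n^2$ over the groups satisfy $Z_1\ge2\kappa$ and $Z_{j+1}\ge2Z_j$. For $n$ in group $j$, put $w_n=\pi\mu_n/(2Z_j)$. Then $|w_n|\le1/\kappa$, and

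$$\sum_n8^nw_n^2<\infty,\qquad(|w_{n-1}|+|w_n|)\max_{\Omega_{n-1}\cup\Omega_n}|\sigma|\le C8^{-n}.\tag{5.2}$$

The second estimate follows from (5.1), because $|\Omega_{n-2}|\mu_{n-2}^2$ is at most the sum $Z_j$ of the group containing $n-1$.

Let $H=L^2(\mathbb R;\ell^2)$. We view it as a sum of blocks $L^2(\mathbb R)\otimes\mathbf e_j$, where $(\mathbf e_j)$ is the standard basis of $\ell^2$. Let $J_j\mathbf e_j=\mathbf e_{j+1}$ and $J_j\mathbf e_{j+1}=-\mathbf e_j$, and let $J_j$ vanish on the other basis vectors. Define

$$(Gf)(\xi)=-w_nJ_jf(\xi)\quad\text{for }\xi\in[2^n,2^{n+1}),\ n\text{ in group }j,$$

and $(Gf)(\xi)=0$ elsewhere. Then $G^*=-G$, $\|G\|\le1/\kappa$, and $G^*G$ acts separately on each block.

Next, we define a curve and a nonlinear operator. Start from $\omega_{8^{n_0}}=\mathbf e_1$ and put $\omega_{k+1}=\exp(\sigma_kw_nJ_j)\omega_k$ for $k\in\Omega_n$, with $n$ in group $j$. During group $j$, the vector $\omega_k$ moves along the quarter circle from $\mathbf e_j$ to $\mathbf e_{j+1}$.

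Let $\varphi_k\in L^2(\mathbb R)$ be the normalized function $\max\{0,1-|\xi-k^{1/3}|\}$, and put $\zeta_k=\varphi_k\otimes\omega_k$. We have $\|\varphi_{k+1}-\varphi_k\|=O(k^{-2/3})$. The inner product $\langle\varphi_k,\varphi_l\rangle$ is a nonincreasing function of $|k^{1/3}-l^{1/3}|$. By concavity of the cube root, the map $c\varphi_k\mapsto c\varphi_{k+1}$, $0\le c\le1$, is nonexpansive.

Restrict this map to the finitely many $k$ with $\langle\omega_k,\mathbf e_j\rangle\ne0$. By Kirszbraun's theorem, followed by a metric projection, it extends to a nonexpansive map $V_j$ of $L^2(\mathbb R)$ into a compact convex set, with $V_j0=0$. Put

$$V=\bigoplus_jV_j,\qquad Q=I-V,\qquad Y=Q(I+\kappa Q)^{-1}.$$

Then $V\zeta_k=\varphi_{k+1}\otimes\omega_k$. The Yosida approximation $Y$ acts blockwise, and

$$\langle Yx-Yy,x-y\rangle\ge\kappa\|Yx-Yy\|^2,\qquad Y(x+\kappa Qx)=Qx .\tag{5.3}$$

Set

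$$F_i=\tau^{-1}(Y+\kappa G^*G)+(\delta_{i1}-\bar a^1/\tau)G .$$

With $X=\|Yx-Yy\|^2+\|G(x-y)\|^2$, we have $\langle F_ix-F_iy,x-y\rangle\ge9X/\tau^2$ and $\|F_ix-F_iy\|^2\le5X/\tau^2$. Hence (2.2) holds, and $F_i0=0$. Moreover,

$$\sum_i\bar a^iF_i=Y+\kappa G^*G,\qquad\sum_ia_k^iF_i=Y+\kappa G^*G+\sigma_kG .$$

An orbit of $\bar a$ consists of the iterates of an averaged operator with a fixed point, so it converges weakly. Lemma 3.2 and the bound $\langle F_1x,x\rangle\ge\|Yx\|^2$ give $Yx_k\to0$. For $\tilde x_k=x_k-\kappa Yx_k$ we have $\tilde x_k-V\tilde x_k=Yx_k$. Thus each block of $x_k$ approaches a compact set, and so converges in norm. The iteration acts blockwise and does not increase the norm of any block. By dominated convergence, $(x_k)$ converges strongly.

Finally, we show that an orbit of $a$ follows $(\zeta_k)$. Put $\hat\zeta_k=V\zeta_k-\sigma_kG\zeta_k$. Then

$$\zeta_{k+1}-\hat\zeta_k=\varphi_{k+1}\otimes(\omega_{k+1}-\omega_k)+\sigma_kG\zeta_k .$$

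If the support of $\varphi_k$ lies in one interval $[2^n,2^{n+1})$, this is $O(w_n^2+|w_n|k^{-2/3})$. For each $n$ there are $O(4^n)$ remaining indices, those with $|k^{1/3}-2^n|\le1$, and each contributes $O(8^{-n})$ by (5.2). Consequently,

$$\sum_k\|\zeta_{k+1}-\hat\zeta_k\|<\infty,\qquad\sum_k\big(\|Q\zeta_k\|^2+\|G\zeta_k\|^2\big)<\infty .\tag{5.4}$$

Let $(x_k)$ be the orbit of $a$ with $x_K=\zeta_K$. Writing $E=x_k-\zeta_k$ and $q=Yx_k-Q\zeta_k$, we have

$$x_{k+1}-\hat\zeta_k=E-q-\kappa G^*Gx_k-\sigma_kGE .$$

By (5.3), $2\langle q,E\rangle\ge\kappa\|q\|^2-\kappa\|Q\zeta_k\|^2$. Also $2\langle Gx_k,GE\rangle\ge\|GE\|^2-\|G\zeta_k\|^2$, $\langle GE,E\rangle=0$, and

$$\|q+\kappa G^*Gx_k+\sigma_kGE\|^2\le6\big(\|q\|^2+\|GE\|^2+\|G\zeta_k\|^2\big).$$

Since $\kappa>6$,

$$\|x_{k+1}-\hat\zeta_k\|^2\le\|x_k-\zeta_k\|^2+(\kappa+6)\big(\|Q\zeta_k\|^2+\|G\zeta_k\|^2\big).$$

Together with (5.4), this gives $\sup_{k\ge K}\|x_k-\zeta_k\|<1/2$ for large $K$. The sequence $(\zeta_k)$ has an orthonormal subsequence, so $(x_k)$ is not Cauchy. $\square$
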